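# A SHORT PROOF OF THE CHEN–WANG CONVERGENCE THEOREM FOR REGULARIZED TIME-STEPPING METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem for Tikhonov regularized time-stepping methods for the differential variational inequality (DVI) in [X. Chen and Z. Wang, SIAM J. Optim., 23(2013), pp. 1647-1671]. For Lipschitz data and uniformly bounded algebraic iterates, that theorem provides a subsequence along which the states converge uniformly and the algebraic variables converge weakly in $L^2$. If the latter convergence is strong, the limit is a weak solution. The original proof uses consistency estimates and the epi-convergence of residual functionals. We use neither. The interpolants satisfy the regularized DVI exactly once its arguments are moved to the grid, and a single a priori estimate allows us to pass to the limit there. The proof needs only continuous data, linear growth of the right-hand side and an $L^2$ bound on the algebraic variables. With stepsize zero, it also proves the companion theorem of Chen and Wang on regularization in continuous time. An example with a $P_0$-matrix shows that a limit which is only weak need not be a solution.

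**Keywords:** differential variational inequalities, time-stepping method, Tikhonov regularization, weak solution.

**AMS Subject Classifications:** 90C33, 65L20, 34A60

## 1. Introduction

Throughout, $\Omega$ is a nonempty closed convex subset of $R^m$ and $\|\cdot\|$ is the Euclidean norm. The variational inequality defined by a map $H:\Omega\to R^m$ has the solution set

$$\mathrm{SOL}(\Omega,H)=\{y\in\Omega:\ (v-y)^TH(y)\ge 0\ \text{ for all } v\in\Omega\}.$$

Given continuous functions $F:R^{1+n+m}\to R^n$ and $G:R^{1+n+m}\to R^m$, the differential variational inequality (DVI) is the system

$$\begin{cases}\dot x(t)=F(t,x(t),y(t))\\ y(t)\in \mathrm{SOL}(\Omega,G(t,x(t),\cdot))\\ x(0)=x^0,\quad t\in[0,T].\end{cases}\tag{1.1}$$

A pair $(x,y)$ is a *weak solution* if $x$ is absolutely continuous, $y$ is integrable, the inclusion in (1.1) holds for almost every $t$, and

$$x(t)=x^0+\int_0^tF(s,x(s),y(s))\,ds,\qquad t\in[0,T].\tag{1.2}$$

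It is a *classic solution* if $x$ is continuously differentiable, $y$ is continuous and (1.1) holds at every $t$.

The Tikhonov regularization of (1.1) with parameter $\mu>0$ is

$$\begin{cases}\dot x(t)=F(t,x(t),y(t))\\ y(t)\in \mathrm{SOL}(\Omega,G(t,x(t),\cdot)+\mu I)\\ x(0)=x^0,\quad t\in[0,T],\end{cases}\tag{1.3}$$

where $I$ is the identity. Fix $\sigma\in[0,1]$. For a stepsize $h=T/N$ and nodes $t_i=ih$, the regularized time-stepping method starts at $x^0$ and solves

$$\begin{aligned}x^{i+1}&=x^i+hF(t_{i+1},\sigma x^i+(1-\sigma)x^{i+1},y^{i+1})\\ y^{i+1}&\in \mathrm{SOL}(\Omega,G(t_{i+1},x^{i+1},\cdot)+\mu I)\end{aligned}\tag{1.4}$$

for $i=0,\dots,N-1$. Let $x_\mu^h$ be the piecewise linear function with $x_\mu^h(t_i)=x^i$, and let $y_\mu^h$ be the step function equal to $y^{i+1}$ on $(t_i,t_{i+1}]$.

In [10, section 7], Pang and Stewart analyzed the method without regularization. From bounds on the iterates they extracted uniformly convergent states and weakly convergent algebraic variables. They identified the limit when $F$ is affine in $y$ and $G$ has a suitable monotone structure. In [8], Han et al. obtained such bounds for passive linear complementarity systems by selecting least-norm solutions. In [7], Gwinner used monotonicity to study the stability of solutions under perturbations of the data.

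In [5], Chen and Wang proposed (1.4) for problems in which $G(t,x,\cdot)$ is a $P_0$-function, and hence possibly not monotone. Their main result is the following. Our references to [5] follow the authors' version of 10 June 2013.

**THEOREM 1.1** ([5, Theorem 3.2]). *Let $G$ be Lipschitz continuous, and let*

$$\|F(t,x,y)-F(t,x',y')\|\le\kappa_1\|x-x'\|+\kappa_2\|y-y'\|\tag{1.5}$$

*for all $t\in[0,T]$ and all $x,x',y,y'$. Suppose that for all $h\in(0,\tilde h]$ and $\mu\in(0,\tilde\mu]$ the iterates of (1.4) satisfy $\|y^i\|\le\alpha_2$, $i=1,\dots,N$, with one constant $\alpha_2$. Then there exist $h_k\downarrow0$ and $\mu_k\downarrow0$ for which $x^{h_k}_{\mu_k}$ has a uniform limit $x^*$ and $y^{h_k}_{\mu_k}$ has a weak limit $y^*$ in $L^2$. If $y^{h_k}_{\mu_k}\to y^*$ strongly in $L^2$, then $(x^*,y^*)$ is a weak solution of (1.1).*

As in [5], the iterates are taken as given. The $P_0$ property is used there for solving the steps (1.4), and it has no role in the convergence proof.

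The only earlier proof of Theorem 1.1 known to us is the original one. It recasts (1.1) and (1.3) as minimization problems for residual functionals and shows that the interpolants are approximate minimizers. It then proves that the functionals epi-converge, and applies a theorem on limits of approximate minimizers from [6].

In this paper we keep the discretization inside the arguments of $F$ and $G$, so that there is no residual to estimate. The resulting proof is much shorter, uses no Lipschitz condition, and treats (1.3) and (1.4) at the same time.

The devices we use are classical. Writing a scheme as an exact equation for its interpolants, and passing to an almost everywhere convergent subsequence, are customary in Rothe's method; see, for example, [9]. The first of these is also used for catching-up algorithms [4]. The exponentially weighted maximum in our estimate is due to Bielecki [1], and the compactness step is the one in [10] and [5]. Our contribution is to show that these devices alone give the theorem. Apart from elementary integration theory, we use three textbook facts [3]: the Arzelà–Ascoli theorem, the existence of a weakly convergent subsequence of a bounded sequence in $L^2$, and the dominated convergence theorem.

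Section 2 contains the convergence proof. In section 3 we read off Theorem 1.1 and its continuous-time counterpart, and compare the argument with that of [5]. Section 4 gives an example on the role of strong convergence.

## 2. Convergence of regularized approximations

### 2.1. Exact equations for the interpolants

For $h>0$, we call the pair $(x_\mu^h,y_\mu^h)$ obtained from any solution of (1.4) an *$(h,\mu)$-approximation*, and we put

$$t^-=t_i,\qquad t^+=t_{i+1}\qquad\text{for } t\in(t_i,t_{i+1}].$$

A *$(0,\mu)$-approximation* is a classic solution of (1.3) on $[0,T]$, and in this case we put $t^-=t^+=t$. In both cases $|t^\pm-t|\le h$.

Let $(x,y)$ be an $(h,\mu)$-approximation, and set $\xi(t)=\sigma x(t^-)+(1-\sigma)x(t^+)$. Then for every $t\in(0,T]$,

$$x(t)=x^0+\int_0^tF(s^+,\xi(s),y(s))\,ds,\tag{2.1}$$

$$y(t)\in\Omega,\qquad (v-y(t))^T\big[G(t^+,x(t^+),y(t))+\mu y(t)\big]\ge0\quad\text{for all } v\in\Omega.\tag{2.2}$$

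For $h=0$ this is (1.3). For $h>0$, the first line of (1.4) says that the integrand in (2.1) is the slope of $x$ on each subinterval, and the second line is (2.2).

### 2.2. Convergence analysis

**THEOREM 2.1.** *Let $F$ and $G$ be continuous, and suppose that for some $\kappa>0$*

$$\|F(t,x,y)\|\le\kappa(1+\|x\|+\|y\|)\qquad\text{on }[0,T]\times R^n\times R^m.\tag{2.3}$$

*Let $h_k\ge0$ and $\mu_k>0$ tend to zero, and let $(x_k,y_k)$ be $(h_k,\mu_k)$-approximations with $\|y_k\|_{L^2}\le\alpha$ for all $k$.*

*(1) Along some subsequence, $x_k$ converges uniformly and $y_k$ converges weakly in $L^2$.*

*(2) If, along a subsequence, $x_k\to x^*$ uniformly and $y_k\to y^*$ strongly in $L^2$, then $(x^*,y^*)$ is a weak solution of (1.1).*

*Proof.* Write $t_k^\pm$ and $\xi_k$ for the quantities $t^\pm$ and $\xi$ of the $k$th approximation. After discarding finitely many terms we have $e^{4\kappa h_k}\le2$. Put

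$$W_k=\max_{0\le t\le T}e^{-4\kappa t}\|x_k(t)\|<\infty,\qquad c=\|x^0\|+\kappa T+\kappa\alpha\sqrt T.$$

Since $s_k^\pm\le s+h_k$, we have $\|\xi_k(s)\|\le2W_ke^{4\kappa s}$. Hence (2.1), (2.3) and the Cauchy–Schwarz inequality give

$$\|x_k(t)\|\ \le\ c+2\kappa W_k\int_0^te^{4\kappa s}ds\ \le\ c+\tfrac12W_ke^{4\kappa t}.\tag{2.4}$$

Thus $W_k\le c+\frac12W_k$, so $x_k$ and $\xi_k$ are bounded by $2ce^{4\kappa T}$. With $C=\kappa(1+2ce^{4\kappa T})$, it follows that

$$\|F(s_k^+,\xi_k(s),y_k(s))\|\le C+\kappa\|y_k(s)\|.\tag{2.5}$$

(1) By (2.1) and (2.5),

$$\|x_k(t)-x_k(s)\|\le C|t-s|+\kappa\alpha|t-s|^{1/2}.$$

The Arzelà–Ascoli theorem gives a uniformly convergent subsequence of $\{x_k\}$. Since $\{y_k\}$ is bounded in $L^2$, it converges weakly along a further subsequence.

(2) Thin out the subsequence so that $\sum_k\|y_k-y^*\|_{L^2}<\infty$. Then $g(t)=\sum_k\|y_k(t)-y^*(t)\|$ is integrable. Hence $y_k\to y^*$ almost everywhere, and $\|y_k(t)\|\le\|y^*(t)\|+g(t)$.

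Fix $t\in(0,T]$ with $y_k(t)\to y^*(t)$. Since $t_k^\pm\to t$ and $x_k$ converges uniformly to the continuous function $x^*$, the vectors $x_k(t_k^\pm)$ and $\xi_k(t)$ tend to $x^*(t)$. As $\Omega$ is closed and $G$ is continuous, letting $k\to\infty$ in (2.2) for each $v\in\Omega$ gives

$$y^*(t)\in\mathrm{SOL}(\Omega,G(t,x^*(t),\cdot)).$$

At the same points, $F(t_k^+,\xi_k(t),y_k(t))\to F(t,x^*(t),y^*(t))$. By (2.5), these functions are dominated by the integrable function $C+\kappa(\|y^*(t)\|+g(t))$. Letting $k\to\infty$ in (2.1) therefore gives (1.2) for $(x^*,y^*)$, and in particular $x^*$ is absolutely continuous. $\square$

## 3. Regularized time-stepping method and regularized DVI

Both convergence theorems of Chen and Wang follow from Theorem 2.1, because (1.5) implies (2.3) with

$$\kappa=1+\kappa_1+\kappa_2+\max_{0\le t\le T}\|F(t,0,0)\|.$$

*Proof of Theorem 1.1.* Choose any stepsizes $h_k\downarrow0$ in $(0,\tilde h]$ and any $\mu_k\downarrow0$ in $(0,\tilde\mu]$. Apply Theorem 2.1 with $\alpha=\alpha_2\sqrt T$. $\square$

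**COROLLARY 3.1** ([5, Theorem 2.8]). *Assume (1.5). Suppose that for each $\mu\in(0,\bar\mu]$ the system (1.3) has a classic solution $(x_\mu,y_\mu)$ on $[0,T]$, and that $\sup_\mu\|y_\mu\|_{L^2}<\infty$. Then there exist $\mu_k\downarrow0$ for which $x_{\mu_k}$ has a uniform limit $x^*$ and $y_{\mu_k}$ has a weak limit $y^*$ in $L^2$. The pair $(x^*,y^*)$ is a weak solution of (1.1) if $y_{\mu_k}\to y^*$ strongly in $L^2$, and a classic solution if $y_{\mu_k}\to y^*$ uniformly.*

*Proof.* Theorem 2.1 with $h_k=0$ gives all but the last assertion. Under uniform convergence, $(x^*,y^*)$ is a weak solution with $y^*$ continuous, so $x^*$ is continuously differentiable by (1.2). The set of times at which the inclusion in (1.1) holds is then closed and of full measure, so it is all of $[0,T]$. $\square$

**REMARK 3.1.** The table lists the steps of the proofs in [5] and what takes their place here.

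| Step in [5] | Here |
|---|---|
| Gronwall bound for (1.3) (Lemma 2.6, Theorem 2.7) and a separate recursion for (1.4) (Theorem 3.1) | The inequality (2.4) |
| Equicontinuity by summing over subintervals | Integration of (2.5) |
| Four $O(h)$ estimates: for $F$, for $G$, for the integral residual and for the projection residual | Not needed, since (2.1) and (2.2) are exact |
| Residual functionals, their continuity and their epi-convergence (Lemma 2.1) | The pointwise limit in part (2) |
| Convergence of approximate minimizers (Lemma 2.2, taken from [6]) | Not needed |

**REMARK 3.2.** The direct argument also avoids two small gaps in [5]. The $O(h)$ estimate for $F$ there uses Lipschitz continuity in $t$, which (1.5) does not provide. The proof of Theorem 2.8 there asserts a uniform bound on $\dot x_\mu$, although $y_\mu$ is only assumed bounded in $L^2$.

**REMARK 3.3.** Theorem 2.1 imposes no relation between $h_k$ and $\mu_k$, and it needs the approximations to exist only along one sequence. It therefore also applies when (1.4) is known to be solvable only for $h$ below a threshold depending on $\mu$.

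## 4. An example with a $P_0$-matrix

The following example shows that strong convergence cannot be replaced by weak convergence in Theorem 2.1(2), even for affine data and a bounded set $\Omega$. Its mechanism is the rapid oscillation caused by a strong constraining potential, which is well known in mechanics [2].

**EXAMPLE 4.1.** Take $n=m=2$, $\Omega=[0,3]^2$, $x^0=0$, $\sigma=1$ and

$$F(t,x,y)=\begin{pmatrix}x_2\\ y_1-1\end{pmatrix},\qquad G(t,x,y)=\begin{pmatrix}x_1\\ 1\end{pmatrix}+My,\qquad M=\begin{pmatrix}0&0\\-1&1\end{pmatrix},$$

where the subscripts 1 and 2 denote components. The principal minors of $M$ are nonnegative, so $M$ is a $P_0$-matrix. With $\Pi$ the projection of $R$ onto $[0,3]$, the step (1.4) has the unique solution

$$x_1^{i+1}=x_1^i+hx_2^i,\qquad y_1^{i+1}=\Pi\Big(-\frac{x_1^{i+1}}{\mu}\Big),$$

$$y_2^{i+1}=\Pi\Big(\frac{y_1^{i+1}-1}{1+\mu}\Big),\qquad x_2^{i+1}=x_2^i+h(y_1^{i+1}-1).$$

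The Lipschitz and boundedness assumptions of Theorem 1.1 thus hold. For $\mu=h^2/2$, the first four iterates are as follows.

| $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $x^i$ | $(0,-h)$ | $(-h^2,0)$ | $(-h^2,h)$ | $(0,0)$ |
| $y^i$ | $(0,0)$ | $(2,\frac1{1+\mu})$ | $(2,\frac1{1+\mu})$ | $(0,0)$ |

Since $x^4=x^0$, the iterates have period four. As $h\downarrow0$, the function $x_\mu^h$ tends uniformly to $x^*\equiv0$, and $y_\mu^h$ tends weakly to the limit of its mean over a period, $y^*\equiv(1,\frac12)^T$. For $v=(1,0)^T\in\Omega$ we have

$$(v-y^*)^TG(t,x^*,y^*)=-\tfrac14<0,$$

so $(x^*,y^*)$ is not a weak solution. The DVI itself is solvable, with $x\equiv0$ and $y\equiv(1,0)^T$. The example concerns the choice $\mu=h^2/2$, and we make no claim about other parameter sequences.
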